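\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\def\mR{\mathbb R}
\def\mI{\mathcal I}
\def\mV{\mathcal V}
\def\mF{\mathcal F}
\def\cR{\mathcal R}
\def\cM{\mathcal M}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\ep{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}

\begin{document}

\title{\bf The Communication--Efficiency Trade-off for Weakly Dependent Gaussian Data on Many Workers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When network data are stored on a distributed system, part of the statistical information lies between the workers. We study the price of this information for $N$ jointly Gaussian responses divided among $K$ workers. The network and covariates are known to all, the number of rounds is unlimited, and the cost is the expected number of bits sent by the workers. We bound the Fisher information of every protocol by an explicit program over block-diagonal matrices. A two-round least squares approximation, tuned to the parameter value, attains the bound with $g$ extra bits and a logarithmic overhead per worker, where $g$ measures the dependence between workers. For regular, well-conditioned models with $g=o(N)$ and $K=o(N)$, this gives the exact local asymptotic minimax risk at every rate $b>0$ of bits per observation. The optimal efficiency is then at least $1-16^{-b}$, and this is sharp. The result covers regular spatial autoregressions with a vanishing network effect, and those with a fixed effect on expanders or on networks whose degrees are much larger than $K$. One round can require $K-1$ times as many bits as two. Finally, for many independent copies of a fixed Gaussian model with arbitrary dependence, losing only a fraction $\ep$ of the information costs $(r/4)\log_2(1/\ep)+O(1)$ bits per copy, where $r$ is a noncommutative rank.

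\medskip
\noindent{\bf KEY WORDS:} Distributed System; Least Squares Approximation; Network Data; Communication Complexity; Operator Scaling.
\end{abstract}

\section{Introduction}

Large datasets are commonly stored on many workers that report to a master, and communication is often the main cost of analyzing them. If the workers hold independent samples, the log-likelihood is a sum of local terms. The distributed least squares approximation (DLSA) of Zhu, Li and Wang (2021) exploits this fact. Each worker reports a quadratic approximation of its own term, and the master recovers the efficiency of the global estimator from a few numbers per worker. That paper names dependent data, including network data, as an open direction.

Dependence changes the problem. Consider the spatial autoregression (SAR) $Y=\rho WY+\varepsilon$ on a network with weight matrix $W$. Its score at $\rho=0$ is $Y^\top WY$. An edge joining two workers contributes a product $Y_iY_j$ that neither can compute, and under a random partition among many workers most edges are of this kind. Ren et al.\ (2022) extend DLSA to the SAR model by also storing, on each worker, information on the first- and second-order neighbors of its nodes. That information must first be moved there. It is therefore natural to ask how much efficiency a given amount of communication can buy, and which method buys the most.

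The related literature falls into two groups. The first treats many workers with independent samples. It includes averaging and iterative algorithms (Zhang, Duchi and Wainwright, 2013; Jordan, Lee and Yang, 2019) and communication lower bounds (Braverman et al., 2016). There the score has no cross-worker terms. The second treats two terminals that observe the two halves of independent and identically distributed pairs (Zhang and Berger, 1988; Ahlswede and Burnashev, 1990; Han and Amari, 1998). At zero rate, Amari (1989) showed that the relevant object is the projection of the score onto functions of the separate terminals. The closest result to ours is due to Hadar et al.\ (2019). They study two parties who estimate a correlation interactively from unlimited samples, and their constant is sharp at zero correlation. These results do not cover many workers, a single observed network, and a budget proportional to the sample size.

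We study this setting for Gaussian models. The method has three steps.
\begin{itemize}
\item[{\sc(1)}] Each worker transmits a noisy linear sketch of its responses, and the master relays the sketches. The noise levels are chosen jointly from the network and the partition.
\item[{\sc(2)}] Each worker evaluates a local quadratic function. It uses its own responses exactly and a least squares prediction of all other responses.
\item[{\sc(3)}] The master combines the results with matrix weights, as in DLSA.
\end{itemize}

Our contributions are as follows. First, we prove a finite-sample information bound for any number of workers and rounds, and show that the method attains it up to an explicit number of extra bits (Theorems \ref{t1} and \ref{t2}). Second, for regular models with weak dependence between workers and a growing average local sample size, we obtain the exact local minimax risk at every positive rate (Theorem \ref{t3}). In this regime, rounds after the second bring no first-order gain, whereas the second round can be essential. Third, for replicated data with arbitrary dependence, we find the leading cost of nearly full efficiency (Theorem \ref{t4}). The results are local, in that a protocol may be tuned to the parameter value around which it is evaluated. We do not obtain the exact curve for a fixed nonzero network effect on a bounded-degree network. There we determine the lost information within a constant factor.

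Several tools are borrowed. Covariances of large product sets underlie Vidick's (2012) proof of the Gap-Hamming bound of Chakrabarti and Regev (2012). Hadar et al.\ (2019) use common randomness to reduce a nonzero correlation to the independent case. Our sketches are transmitted with the code of Li and El Gamal (2018). The convexity we need is familiar from operator scaling (Gurvits, 2004; Allen-Zhu et al., 2018). The new step is to use this convexity to replace the random posterior covariance left by an adaptive protocol with one deterministic matrix, which a non-adaptive sketch can then reproduce.

Section 2 gives the model, the information bound and the method. Section 3 derives the optimal trade-off, and Section 4 applies it to network data. Section 5 lists open questions. Proofs are collected in the Appendix.

\section{Modelling dependent data on distributed systems}

\subsection{Model and Notations}

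Let $Y\sim N(\mu(\theta),\Sigma(\theta))$ take values in $\mR^N$, where $\theta$ ranges over an open set $\Theta\subset\mR^p$. The functions $\mu(\cdot)$ and $\Sigma(\cdot)\succ0$ are continuously differentiable and known to all machines. The indices are partitioned into sets $\mathcal S_1,\dots,\mathcal S_K$, and worker $k$ observes $Y_k=(Y_i:i\in\mathcal S_k)$. Matrix blocks always refer to this partition. For a matrix $A$, write $A^\circ$ for $A$ with its diagonal blocks set to zero. We use $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order.

Fix $\theta_0$, put $\Sigma=\Sigma(\theta_0)$, and center the data so that $\mu(\theta_0)=0$. Unless stated otherwise, moments are taken under $\theta_0$. The score $S\in\mR^p$ has coordinates
\begin{equation}\label{score}
S_j=a_j^\top Y+\tfrac12\{Y^\top A_jY-\tr(A_j\Sigma)\},
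\end{equation}
where $a_j=\Sigma^{-1}\partial_j\mu(\theta_0)$ and $A_j=-\partial_j\{\Sigma(\theta)^{-1}\}|_{\theta_0}$. We assume that $\mI=\cov(S)$ is nonsingular.

A \emph{protocol} uses a public random seed and independent private seeds, all independent of $Y$. The public seed and the bits sent so far determine who speaks next, or whether to stop. The speaker's next bit may depend on these, on its data and on its private seed. The \emph{cost} is the expected number of bits sent by the workers. The master holds no responses and relays all bits free of charge. The transcript $\Pi$ consists of the bits and the public seed, and its Fisher information is
\begin{equation}\label{info}
\mI(\Pi)=\cov\{E(S\mid\Pi)\}=\mI-E\cov(S\mid\Pi).
\end{equation}

To measure the dependence between workers, choose positive definite block-diagonal matrices $D_-\preceq\Sigma\preceq D_+$ and put
\[
g=\tfrac12\log_2(\det D_+/\det D_-).
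\]
Also let $\kappa$ be the smallest number such that $D\preceq\Sigma\preceq\kappa D$ for some block-diagonal $D$. It is at most the condition number of $\Sigma$. If the workers are independent at $\theta_0$, then $\kappa=1$ and we may take $g=0$. Even then, all the information may lie between workers, as in the SAR model at $\rho=0$.

\subsection{An Information Bound for All Protocols}

For $V\succeq0$, define the $p\times p$ matrix $\Phi(V)$ by
\[
\Phi(V)_{ij}=\tfrac12\tr(A_i^\circ VA_j^\circ V).
\]
For a block-diagonal $D\succ0$ and $B\ge0$, define
\[
\mV(D,B)=\big\{V\text{ block-diagonal}:\ 0\prec V\preceq D,\ \ \tfrac12\log_2(\det D/\det V)\le B\big\}.
\]
One may read $V$ as the uncertainty about the responses that remains after communication, and $\Phi(V)$ as the information lost as a result.

\begin{theorem}\label{t1}
{\sc(Information Bound)} For every protocol of cost at most $B$, with any number of workers and rounds, there is a matrix $V\in\mV(D_-,B)$ such that
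\[
\mI(\Pi)\preceq\mI-\Phi(V).
\]
\end{theorem}

Appendix A.2 contains the proof. The bound holds in finite samples, and one matrix $V$ serves for all parameters at once.

\subsection{Two-Step Least Squares Approximation}

Let $V\in\mV(D_+,B)$ and put $\Gamma=V^{-1}-D_+^{-1}\succeq0$. In the first round, worker $k$ conveys the sketch
\[
U_k=\Gamma_k^{1/2}Y_k+w_k,\qquad w_k\sim N(0,I),
\]
where the $w_k$ are independent of each other and of $Y$. With the public seed, this takes finitely many bits. Every machine then computes the least squares prediction $\wh Y=E(Y\mid U)=(\Sigma^{-1}+\Gamma)^{-1}\Gamma^{1/2}U$.

In the second round, worker $k$ computes $T_k\in\mR^p$, whose $j$th coordinate is
\begin{equation}\label{Tk}
(a_j)_k^\top Y_k+\tfrac12Y_k^\top(A_j)_{kk}Y_k+\big(Y_k-\tfrac12\wh Y_k\big)^\top(A_j^\circ\wh Y)_k
\end{equation}
minus its mean. Given $\delta\in(0,1]$, it rounds each coordinate of $\mI^{-1/2}T_k$ to an adjacent multiple of $(\delta/K)^{1/2}$, independently and without bias. Let $\wt T_k$ be $\mI^{1/2}$ times the rounded vector. With $H_k=\cov(T_k,S)$, the master reports
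\begin{equation}\label{est}
\wt\theta=\theta_0+\Big(\sum_kH_k\Big)^{-1}\sum_k\wt T_k
\end{equation}
whenever the inverse exists. If each $H_k$ is invertible, this is the weighted average $(\sum_kH_k)^{-1}\sum_kH_k\wh\theta_k$ of the local estimators $\wh\theta_k=\theta_0+H_k^{-1}\wt T_k$. For independent samples no sketch is needed, and \eqref{est} becomes the second step of the two-step DLSA, with expected Hessians.

\begin{theorem}\label{t2}
{\sc(Attainability in Two Rounds)} For every $V\in\mV(D_+,B)$ and $\delta\in(0,1]$, the two rounds can be carried out at cost at most
\begin{equation}\label{cost}
B+K\log_2(2+B/K)+c_0\,pK\log_2(2\kappa/\delta),
\end{equation}
where $c_0$ is an absolute constant. The transcript satisfies $\mI(\Pi)\succeq(1-\delta)\mI-\Phi(V)$.
\end{theorem}

Appendix A.3 contains the proof. We call the last two terms of \eqref{cost} the overhead. Since $\mV(D_-,B)\subset\mV(D_+,B+g)$, the two theorems show that every protocol of cost $B$ is matched, up to $\delta\mI$, by this two-round method with $B+g$ bits plus overhead.

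\begin{remark}\label{rem}
\rm The extra $g$ bits can be exchanged for a constant factor. Take $D_-=D$ and $D_+=\kappa D$, and apply Theorem \ref{t2} to $\kappa V$, with $V$ from Theorem \ref{t1}. With $B$ bits plus overhead, the method loses at most $\kappa^2$ times the information lost by the given protocol, plus $\delta\mI$.
\end{remark}

\section{The optimal communication--efficiency trade-off}

\subsection{Local Minimax Risk}

Now let $N\to\infty$ with $p$ fixed. The model, the partition, $K$ and $\theta_0$ may all depend on $N$. Put $\theta_h=\theta_0+\mI^{-1/2}h$, and write $Y=Lx$ with $LL^\top=\Sigma$. Under $\theta_h$, the density of $x$ is proportional to $\exp\{\nu(h)^\top x-x^\top\Lambda(h)x/2\}$, where $\nu(0)=0$ and $\Lambda(0)=I$. We impose three conditions.

\begin{itemize}
\item[(C1)] {\sc(Regularity)} For each $j$, $\|\partial_j\Lambda(0)\|\to0$. For every $c>0$, the points $\theta_h$ with $h\in[-c,c]^p$ eventually lie in $\Theta$, and uniformly over these $h$,
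\[
\|\partial_j\nu(h)-\partial_j\nu(0)\|+\|\partial_j\Lambda(h)-\partial_j\Lambda(0)\|_F\to0 .
\]
\item[(C2)] {\sc(Local Sample Size)} $N/K\to\infty$.
\item[(C3)] {\sc(Weak Dependence Between Workers)} $\kappa=O(1)$ and $g=o(N)$.
\end{itemize}

Condition (C1) is a form of local asymptotic normality. It lets different parameters have different convergence rates. Condition (C2) allows the average local sample size to grow arbitrarily slowly and does not require balanced workers. Condition (C3) is the substantive restriction. It places no limit on dependence within a worker, or on the share of the information that lies between workers. Section 4 verifies all three conditions for SAR models.

Consider the loss $(\wh\theta-\theta)^\top C(\wh\theta-\theta)$, where $C\succeq0$ is scaled so that the global efficiency bound $\tr(C\mI^{-1})$ equals one. A singular $C$ allows for nuisance parameters. Let $\cM(B,c)$ be the minimax risk over $\{\theta_h:h\in[-c,c]^p\}$. The minimum is over all protocols of cost at most $B$ throughout this set, and all estimators based on the transcript. Define
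\begin{equation}\label{R}
\cR(B)=\inf\Big\{\tr\big[C\{\mI-\Phi(V)\}^{-1}\big]:\ V\in\mV(D_-,B),\ \Phi(V)\prec\mI\Big\}.
\end{equation}

\begin{theorem}\label{t3}
{\sc(Exact Trade-off)} Assume Conditions (C1)--(C3). For every $b>0$,
\[
\lim_{c\to\infty}\ \limsup_{N\to\infty}\ \big|\cM(bN,c)-\cR(bN)\big|=0 .
\]
The same holds when only two-round estimators of the form \eqref{est} are allowed. Moreover, $1\le\cR(bN)\le(1-16^{-b})^{-1}$.
\end{theorem}

Appendix B.1 contains the proof. Thus $1/\cR(bN)$ is the best efficiency, relative to the global estimator, that $b$ bits per observation can achieve. Under (C1)--(C3), half a bit secures at least $75\%$, and one bit at least $93.75\%$.

\subsection{Optimal Sketches and the Second Round}

For a scalar parameter, \eqref{R} amounts to minimizing $\Phi$. After a linear change of variables on each worker, we may assume $D_-=I$. The following condition then certifies a global optimum.

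\begin{proposition}\label{p1}
Let $p=1$, let $V$ be block-diagonal, and put $M_k=(A_1^\circ VA_1^\circ)_{kk}$. Suppose that for some $\lambda>0$ we have $V_k=f(M_k)$ for all $k$, where $f(t)=\lambda/\max(t,\lambda)$ is applied to eigenvalues. Then $V$ minimizes $\Phi$ over $\mV(I,B)$ with $B=-\frac12\log_2\det V$.
\end{proposition}

Each worker therefore applies reverse water-filling to a matrix that depends on what the other workers leave undisclosed. Without the truncation in $f$, these are the fixed-point equations of operator scaling.

DLSA needs only one round for independent samples. To compare with it, call a protocol \emph{one-round} if each worker sends a single message that does not depend on the other messages.

\begin{proposition}\label{p2}
For every one-round protocol of cost at most $B$, there is a random block-diagonal matrix $V$ with $0\prec V\preceq D_-$ and $\frac12E\log_2(\det D_-/\det V)\le B$ such that
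\[
\mI(\Pi)\preceq\mI-\Phi(D_-)+E\,\Phi(D_--V).
\]
\end{proposition}

Both propositions are proved in Appendix B.2. In one round, an edge between workers is informative only if both of its ends are described. In two rounds, describing either end is enough. Example 2 in Section 4 shows that the resulting difference in cost is unbounded as $K$ grows.

\subsection{Nearly Full Efficiency under Arbitrary Dependence}

Close to full efficiency, the leading cost can be found without (C3). Fix a model as in Section 2.1, and let $P_k$ be the coordinate projection onto $\mathcal S_k$. Let $r$ be the minimum of $\operatorname{codim}\mathcal U+\operatorname{codim}\mathcal U'$ over subspaces of $\mR^N$ such that
\begin{equation}\label{nc}
u^\top P_kA_jP_l\,u'=0\quad\text{for all }u\in\mathcal U,\ u'\in\mathcal U',\ j\le p,\ k\ne l .
\end{equation}
This is the noncommutative rank of the matrices $P_kA_jP_l$ (Fortin and Reutenauer, 2004). Suppose that $m$ independent copies of $Y$ are observed, with worker $k$ holding block $k$ of every copy. Let $B_m(\ep)$ be the infimum of the costs of protocols with $\mI(\Pi)\succeq(1-\ep)m\mI$.

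\begin{theorem}\label{t4}
{\sc(Cost of Nearly Full Efficiency)} For any fixed model of Section 2.1, both the lower and the upper limit of $B_m(\ep)/m$ as $m\to\infty$ equal
\[
\frac r4\log_2\frac1\ep+O(1)\qquad(\ep\to0),
\]
where the $O(1)$ term depends on the model.
\end{theorem}

Appendix B.3 contains the proof. For three mutually interacting nodes on three workers, $r=3$. Each halving of the loss then costs $3/4$ of a bit per copy in the limit. Describing only two of the nodes would cost a full bit.

\section{Application to network data}

Consider the SAR model (Lee, 2004)
\[
Y=\rho WY+X\beta+\sigma\varepsilon,\qquad\varepsilon\sim N(0,I).
\]
Here $X$ has full column rank, and $W$ is the row-normalized adjacency matrix of a network with no loops and positive out-degrees. The parameter is $(\rho,\beta,\sigma)$, or a subvector if the rest is known, with $\sigma>0$ and $I-\rho W$ invertible. Let $n=\lceil N/K\rceil$, and let $\bar s$ be the average of the $n$ largest singular values $s_1\ge\dots\ge s_n$ of $W$.

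\begin{proposition}\label{p3}
Suppose $|\rho_0|<1$ and $\|W\|+\|(I-\rho_0W)^{-1}\|=O(1)$. For every partition, $\kappa=O(1)$, and one can choose $D_-\preceq\sigma_0^2I\preceq D_+$ with $g=O(|\rho_0|\bar sN)$. If also $\|W\|_F\to\infty$, $N/K\to\infty$ and $\rho_0\bar s\to0$, then Conditions (C1)--(C3) hold.
\end{proposition}

The proof, together with the calculations for the examples below, is in Appendix B.4. Let $d$ be the harmonic mean of the out-degrees, so that $\|W\|_F^2=N/d$. Then $\bar s\le(K/d)^{1/2}$ and $\bar s\le s_1/n+s_2$. Under the other assumptions of the proposition, $\rho_0\bar s\to0$ therefore holds in each of three cases:
\begin{itemize}
\item[(a)] $\rho_0\to0$, including the null hypothesis of no network effect;
\item[(b)] $d/K\to\infty$, with $\rho_0$ fixed;
\item[(c)] the network is an expander in the sense that $s_2\to0$, with $\rho_0$ fixed.
\end{itemize}
In both examples there are no covariates and $\sigma=1$ is known.

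\medskip
{\sc Example 1. (Regular Networks).} Let the network be undirected and $d$-regular. Suppose that nodes at distance one or two are stored on different workers, which is possible with $K\le d^2+1$. Let $N/K\to\infty$. If $\rho_0=0$, or if $\rho_0\in(-1,1)$ is fixed and $s_2\to0$, then
\[
1/\cR(bN)\to1-16^{-b}.
\]
Hence the general efficiency guarantee in Theorem \ref{t3} cannot be improved.

\medskip
{\sc Example 2. (Networks with Hubs).} Let the network consist of $n$ disjoint undirected stars with $K-1$ leaves each, and let $\rho_0=0$. Worker 1 holds the hubs, and every other worker holds one leaf of each star. Fix $K$ and $t>0$, and let $n\to\infty$. With $tn$ bits, the largest possible ratio $\mI(\Pi)/\mI$ tends to $1-4^{-t}$. It is attained in two rounds by sketching only the hubs. Every one-round protocol of the same cost has
\[
\mI(\Pi)/\mI\le1-4^{-t/(K-1)}.
\]
One round thus needs at least $K-1$ times as many bits for the same information.

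\section{Concluding remarks}

For Gaussian data under (C1)--(C3), one round of sketching followed by a least squares approximation is locally asymptotically minimax among all interactive protocols. Its risk is given by \eqref{R}, which also provides a criterion for comparing partitions of a network.

Several questions remain. First, when $g$ is of order $N$, as for a fixed network effect on a bounded-degree network, Remark \ref{rem} and Theorem \ref{t4} do not give the exact curve. Coding that uses the receivers' own data should matter there, as it does in Hadar et al.\ (2019). Second, our protocol is tuned to $\theta_0$, and we have not analyzed a version based on a pilot estimator. Third, the code used for the sketches may need a search that is exponential in the message length, so practical codes are of interest. Lastly, we have not treated non-Gaussian responses, or the cost of distributing the network and the covariates.

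\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

Ahlswede, R. and Burnashev, M. V. (1990), ``On minimax estimation in the presence of side information about remote data,'' \textit{Annals of Statistics}, 18, 141--171.

Allen-Zhu, Z., Garg, A., Li, Y., Oliveira, R. and Wigderson, A. (2018), ``Operator scaling via geodesically convex optimization, invariant theory and polynomial identity testing,'' in \textit{Proceedings of STOC}.

Amari, S. (1989), ``Fisher information under restriction of Shannon information in multi-terminal situations,'' \textit{Annals of the Institute of Statistical Mathematics}, 41, 623--648.

Braverman, M., Garg, A., Ma, T., Nguyen, H. L. and Woodruff, D. P. (2016), ``Communication lower bounds for statistical estimation problems via a distributed data processing inequality,'' in \textit{Proceedings of STOC}.

Chakrabarti, A. and Regev, O. (2012), ``An optimal lower bound on the communication complexity of Gap-Hamming-Distance,'' \textit{SIAM Journal on Computing}, 41, 1299--1317.

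Fortin, M. and Reutenauer, C. (2004), ``Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank,'' \textit{S\'eminaire Lotharingien de Combinatoire}, 52.

Gurvits, L. (2004), ``Classical complexity and quantum entanglement,'' \textit{Journal of Computer and System Sciences}, 69, 448--484.

Hadar, U., Liu, J., Polyanskiy, Y. and Shayevitz, O. (2019), ``Communication complexity of estimating correlations,'' in \textit{Proceedings of STOC}; arXiv:1901.09100.

Han, T. S. and Amari, S. (1998), ``Statistical inference under multiterminal data compression,'' \textit{IEEE Transactions on Information Theory}, 44, 2300--2324.

Jordan, M. I., Lee, J. D. and Yang, Y. (2019), ``Communication-efficient distributed statistical inference,'' \textit{Journal of the American Statistical Association}, 114, 668--681.

Lee, L.-F. (2004), ``Asymptotic distributions of quasi-maximum likelihood estimators for spatial autoregressive models,'' \textit{Econometrica}, 72, 1899--1925.

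Li, C. T. and El Gamal, A. (2018), ``Strong functional representation lemma and applications to coding theorems,'' \textit{IEEE Transactions on Information Theory}, 64, 6967--6978.

Ren, Y., Li, Z., Zhu, X., Gao, Y. and Wang, H. (2022), ``Distributed estimation and inference for spatial autoregression model with large scale networks,'' arXiv:2210.16634.

Van Trees, H. L. (1968), \textit{Detection, Estimation, and Modulation Theory, Part I}, Wiley.

Vidick, T. (2012), ``A concentration inequality for the overlap of a vector on a large set, with application to the communication complexity of the Gap-Hamming-Distance problem,'' \textit{Chicago Journal of Theoretical Computer Science}.

Zhang, Y., Duchi, J. C. and Wainwright, M. J. (2013), ``Communication-efficient algorithms for statistical optimization,'' \textit{Journal of Machine Learning Research}, 14, 3321--3363.

Zhang, Z. and Berger, T. (1988), ``Estimation via compressed information,'' \textit{IEEE Transactions on Information Theory}, 34, 198--211.

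Zhu, X., Li, F. and Wang, H. (2021), ``Least-square approximation for a distributed system,'' \textit{Journal of Computational and Graphical Statistics}, 30, 1004--1018; arXiv:1908.04904.

\endgroup

\appendix
\section*{Appendix A}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\subsection*{Appendix A.1: Properties of $\Phi$}

For $v\in\mR^p$, put $A_v=\sum_jv_jA_j$. Then $v^\top\Phi(V)v=\frac12\|V^{1/2}A_v^\circ V^{1/2}\|_F^2$, and $\Phi(tV)=t^2\Phi(V)$. If $0\preceq V\preceq V'$, then $V^{1/2}=JV'^{1/2}$ for a contraction $J$. Hence, for any matrix $M$,
\begin{equation}\label{mono}
\|V^{1/2}MV^{1/2}\|\le\|V'^{1/2}MV'^{1/2}\|,
\end{equation}
and the same holds in Frobenius norm. In particular, $\Phi(V)\preceq\Phi(V')$. If $V\preceq\Sigma$ is block-diagonal, then $V^{1/2}A_v^\circ V^{1/2}=(V^{1/2}A_vV^{1/2})^\circ$. Since $v^\top\mI v\ge\frac12\|\Sigma^{1/2}A_v\Sigma^{1/2}\|_F^2$, it follows that
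\begin{equation}\label{below}
\Phi(V)\preceq\mI,\qquad\|V^{1/2}A_v^\circ V^{1/2}\|\le2\|\Sigma^{1/2}A_v\Sigma^{1/2}\|.
\end{equation}

\begin{lemma}\label{conv}
Let $\mathcal C$ be the set of triples $(D,\ell,Q)$, with $D$ and $Q$ symmetric, for which some block-diagonal $V\succ0$ satisfies $V\preceq D$, $\log_2\det V\ge\ell$ and $\Phi(V)\preceq Q$. Then $\mathcal C$ is closed and convex. In particular, it contains the mean of any integrable random element of $\mathcal C$.
\end{lemma}

\begin{proof}
Closedness follows from compactness, because $V\preceq D$ and the determinant bound keep the eigenvalues of $V$ away from $0$ and $\infty$. For convexity, let $V_0,V_1\succ0$ be block-diagonal. Diagonalize them simultaneously within each block, so that $V_0=FF^\top$ and $V_1=F\operatorname{diag}(\lambda_a)F^\top$ with $F$ block-diagonal. For $t\in[0,1]$, put $V_t=F\operatorname{diag}(\lambda_a^t)F^\top$. Since $\lambda^t\le1-t+t\lambda$, we have $V_t\preceq(1-t)V_0+tV_1$. The function $\log\det V_t$ is affine in $t$. Finally,
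\[
v^\top\Phi(V_t)v=\frac12\sum_{a,a'}(F^\top A_v^\circ F)_{aa'}^2(\lambda_a\lambda_{a'})^t
\]
is convex in $t$ for every $v$. Hence $\Phi(V_t)\preceq(1-t)\Phi(V_0)+t\Phi(V_1)$.
\end{proof}

The matrix $V_{1/2}$ is the geometric mean $V_0\#V_1$, the unique positive definite solution $M$ of $MV_0^{-1}M=V_1$. It is therefore symmetric in $V_0$ and $V_1$, and equivariant under orthogonal conjugation.

\subsection*{Appendix A.2: Proof of Theorem \ref{t1}}

We prove a slightly more general statement. Let $S$ be the polynomial \eqref{score}, and let $Y$ have any Gaussian law whose covariance dominates a block-diagonal $D\succ0$. If a protocol has cost at most $B$ under this law, then
\begin{equation}\label{gen}
E\cov(S\mid\Pi)\succeq\Phi(V)\quad\text{for some }V\in\mV(D,B).
\end{equation}
By \eqref{info}, the theorem is the case $D=D_-$.

{\sc Step 1. Conditional independence.} Write $Y=Z+\xi$, where $\xi\sim N(0,D)$ and $Z$ is an independent, possibly degenerate, Gaussian vector. Let $\omega$ be the public seed, let $M$ be the string of bits, and put $\mF=\sigma(Z,\omega,M)$. Each bit depends on only one worker's data and private seed. Hence $P(M=m\mid Y,\omega)=\prod_kf_k(m,Y_k,\omega)$ for functions $0\le f_k\le1$. The density of $\xi$ given $\mF$ is thus a product over workers, and it has all moments. Consequently $V^*=\cov(\xi\mid\mF)$ is block-diagonal and positive definite. The law of total covariance gives $EV^*\preceq D$.

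{\sc Step 2. The determinant.} Given $\omega$, the possible strings $M$ form a prefix-free set. Their entropy is therefore at most $B$ bits, and so is the mutual information between $\xi$ and $M$ given $(Z,\omega)$. This mutual information is the expected Kullback--Leibler divergence of the law of $\xi$ given $\mF$ from $N(0,D)$. The Gaussian law maximizes entropy for a given covariance, so the divergence, in nats, is at least
\[
\tfrac12\ln(\det D/\det V^*)+\tfrac12\{E(\xi^\top D^{-1}\xi\mid\mF)-N\}.
\]
The second term has mean zero, and $\ln\det V^*\le\tr V^*$. Hence $\log\det V^*$ is integrable and
\begin{equation}\label{det}
\tfrac12E\log_2(\det D/\det V^*)\le B .
\end{equation}

{\sc Step 3. The lost information.} Put $e=\xi-E(\xi\mid\mF)$. For $v\in\mR^p$,
\[
v^\top S=\sum_kq_k(e_k)+\sum_{k<l}e_k^\top(A_v)_{kl}\,e_l,
\]
where the $q_k$ are polynomials with $\mF$-measurable coefficients. Given $\mF$, the $e_k$ are independent and centered. Each cross term is therefore uncorrelated with the other cross terms and with every $q_k(e_k)$. Thus
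\[
\var(v^\top S\mid\mF)\ge\sum_{k<l}\tr\{(A_v)_{kl}V_l^*(A_v)_{lk}V_k^*\}=v^\top\Phi(V^*)v .
\]
As $\Pi$ is $\mF$-measurable, $E\cov(S\mid\Pi)\succeq E\cov(S\mid\mF)\succeq E\Phi(V^*)$.

{\sc Step 4. Removing the adaptivity.} The triple $(V^*,\log_2\det V^*,\Phi(V^*))$ is an integrable random element of $\mathcal C$. By Lemma \ref{conv}, some deterministic block-diagonal $V\succ0$ satisfies
\[
V\preceq EV^*\preceq D,\qquad\log_2\det V\ge E\log_2\det V^*,\qquad\Phi(V)\preceq E\Phi(V^*).
\]
With \eqref{det} and Step 3, this proves \eqref{gen}.\qed

\subsection*{Appendix A.3: Proof of Theorem \ref{t2}}

After a linear reparametrization, we may assume $\mI=I$.

{\sc Step 1. Information.} Put $T=\sum_kT_k$ and $e=Y-\wh Y$. Then $e\sim N(0,\wt V)$, where
\[
\wt V=(\Sigma^{-1}+\Gamma)^{-1}\preceq(D_+^{-1}+\Gamma)^{-1}=V.
\]
Summing \eqref{Tk} over $k$ shows that $\zeta=S-T$ has coordinates $\frac12\{e^\top A_j^\circ e-\tr(A_j^\circ\wt V)\}$. Therefore
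\begin{equation}\label{zeta}
\cov(\zeta)=\Phi(\wt V)\preceq\Phi(V).
\end{equation}
Given $(Y,U)$, the total rounding error has mean zero and covariance at most $\delta I$. The vector $\sum_k\wt T_k$ is a function of $\Pi$, so $E\cov(S\mid\Pi)\preceq\Phi(V)+\delta I$, as required.

{\sc Step 2. Cost of the first round.} We recall the construction of Li and El Gamal (2018). Put $G=\Gamma^{1/2}D_+\Gamma^{1/2}$ and $Q_k=N(0,I+G_k)$. Independently for each $k$, the public seed contains the arrival times $t_1<t_2<\cdots$ of a unit-rate Poisson process, with independent marks $u_i\sim Q_k$. Let $f$ be the density of $N(\Gamma_k^{1/2}Y_k,I)$ with respect to $Q_k$. Worker $k$ sends the index $J$ that minimizes $t_i/f(u_i)$, and $U_k=u_J$.

Condition on $Y$. By the Poisson mapping theorem, $u_J\sim N(\Gamma_k^{1/2}Y_k,I)$, and $t_J/f(u_J)$ is an independent standard exponential variable. So the sketch has the required law under every $\theta$. Given $(u_J,t_J)$, the number $J-1$ is Poisson with mean at most $t_J$. Hence $E(J\mid u_J)\le1+f(u_J)$. Since $E\{1/f(u_J)\}=1$, Jensen's inequality gives
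\[
E\log_2J\le E\log_2f(u_J)+E\log_2\{1+1/f(u_J)\}\le E\log_2f(u_J)+1 .
\]
Averaging over $Y$ and summing over workers, the terms $E\log_2f(u_J)$ add up to
\begin{equation}\label{kl}
\tfrac12\log_2\det(I+G)+\frac1{2\ln2}\tr\big[\Gamma^{1/2}(I+G)^{-1}\Gamma^{1/2}\{E(YY^\top)-D_+\}\big].
\end{equation}
The first term is $\frac12\log_2(\det D_+/\det V)\le B$, and the second is nonpositive.

Put $\eta=K/(B+K)$. Since $\sum_jj^{-1-\eta}\le1+1/\eta$, there is a prefix code for $J$ with length at most $(1+\eta)\log_2J+\log_2(1+1/\eta)+1$. The first round therefore costs at most $B+3K+K\log_2(2+B/K)$.

{\sc Step 3. Cost of the second round.} Take a block-diagonal $D$ with $D\preceq\Sigma\preceq\kappa D$. The vectors $Y$, $\wh Y$ and $Y-\wh Y/2$ have covariance at most $\kappa D$. For any two of them, $y$ and $y'$, and any matrix $M$, we have $\var(y^\top My')\le2\kappa^2\|D^{1/2}MD^{1/2}\|_F^2$. Applying this to \eqref{Tk} and summing over $k$ gives
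\[
\sum_kE(T_k)_j^2\le3\big\{\kappa\,a_j^\top Da_j+2\kappa^2\|D^{1/2}A_jD^{1/2}\|_F^2\big\}\le15\kappa^2,
\]
where we used \eqref{mono} and $\mI=I$. An integer $z$ has a prefix code of length $\log_2(1+z^2)+O(1)$. By Jensen's inequality, the $pK$ rounded coordinates cost at most $pK\{\log_2(2+15\kappa^2/\delta)+O(1)\}$. Adding the two rounds proves \eqref{cost}.\qed

\section*{Appendix B}
\renewcommand{\theequation}{B.\arabic{equation}}
\setcounter{equation}{0}

\subsection*{Appendix B.1: Proof of Theorem \ref{t3}}

We use $h$ as the parameter, so that $\mI=I$ and $\tr C=1$. A subscript $h$ denotes moments under $\theta_h$. For fixed $c$, all remainders are uniform over $h\in[-c,c]^p$.

{\sc Step 1. Local moments.} Let $z=(x,w)$, where $w$ is the sketch noise. Consider $q=a^\top z+\frac12(z^\top Qz-\tr Q)$ with $Q$ symmetric, so that $E_0q^2=\|a\|^2+\frac12\|Q\|_F^2$. We claim that
\begin{equation}\label{m1}
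E_hq^2=O(E_0q^2).
\end{equation}
If also $E_0q^2=O(1)$ and $\|Q\|\to0$, we claim that
\begin{equation}\label{m2}
E_hq=\cov_0(q,S)h+o(1),\qquad\var_h(q)=\var_0(q)+o(1).
\end{equation}
To see this, write $z\sim N(m_h,I+\Delta_h)$ under $\theta_h$. We have $\|\partial_j\nu(0)\|^2+\frac12\|\partial_j\Lambda(0)\|_F^2=1$. Hence (C1) gives
\[
m_h=\sum_jh_j\partial_j\nu(0)+o(1),\qquad\Delta_h=-\sum_jh_j\partial_j\Lambda(0)+o(1),
\]
in Euclidean and Frobenius norm respectively, with zeros in the $w$ coordinates. Thus $\|m_h\|+\|\Delta_h\|_F=O(1)$ and $\|\Delta_h\|\to0$. Both claims now follow from
\begin{align*}
E_hq&=a^\top m_h+\tfrac12m_h^\top Qm_h+\tfrac12\tr(Q\Delta_h),\\
\var_h(q)&=(a+Qm_h)^\top(I+\Delta_h)(a+Qm_h)+\tfrac12\tr[\{Q(I+\Delta_h)\}^2].
\end{align*}

{\sc Step 2. Continuity of $\cR$.} Clearly $\cR\ge1$. The matrix $V=4^{-b}D_-$ lies in $\mV(D_-,bN)$, and \eqref{below} gives $\Phi(V)\preceq16^{-b}I$. Hence $\cR(bN)\le(1-16^{-b})^{-1}$. The map $Q\mapsto\tr\{C(I-Q)^{-1}\}$ is increasing and convex on $Q\prec I$, so Lemma \ref{conv} shows that $\cR$ is convex. It follows that $b\mapsto\cR(bN)$ is Lipschitz on compact subsets of $(0,\infty)$, uniformly in $N$.

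{\sc Step 3. Lower bound.} By (C1) and \eqref{m1}, the score at $h$ differs from $S$ by a vector with covariance $o(1)$ under $\theta_h$. By \eqref{m2}, $\cov_h(S)=I+o(1)$. Uniformly over protocols, the information of the transcript at $h$ is therefore
\[
\mI_h(\Pi)=I-E_h\cov_h(S\mid\Pi)+o(1).
\]
Since $\|\Delta_h\|\to0$, there is a sequence $\gamma_N\to1$ with $\Sigma(\theta_h)\succeq\gamma_ND_-$. By \eqref{gen}, the matrix $\gamma_N^{-2}E_h\cov_h(S\mid\Pi)$ belongs to
\[
\{Q:\ Q\succeq\Phi(V)\text{ for some }V\in\mV(D_-,bN)\}.
\]
This set is closed and convex by Lemma \ref{conv}, so it contains every average of these matrices over $h$.

Give $h$ the prior density $\prod_jc^{-1}\cos^2\{\pi h_j/(2c)\}$, whose Fisher information is $\pi^2c^{-2}I$. The matrix inequality of Van Trees (1968) states that the Bayes error matrix of any estimator dominates $\{\bar\mI+\pi^2c^{-2}I\}^{-1}$, where $\bar\mI$ is the prior mean of $\mI_h(\Pi)$. It applies because the probability of each bit string, given the seed, is continuously differentiable in $h$.

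Put $\ep=10/c^2$. For large $N$ and every protocol, some $V\in\mV(D_-,bN)$ satisfies $\bar\mI+\pi^2c^{-2}I\preceq(1+\ep)I-\Phi(V)$. The right side equals $(1+\ep)\{I-\Phi(V/\sqrt{1+\ep})\}$. Hence
\[
\cM(bN,c)\ge(1+\ep)^{-1}\,\cR\big(bN+\tfrac N4\log_2(1+\ep)\big).
\]
By Step 2, this gives the lower bound as $c\to\infty$.

{\sc Step 4. Upper bound.} Fix $c$, $\ep\in(0,b/4)$ and $\delta\in(0,1]$. Choose $V'$ within $\ep$ of the infimum $\cR((b-2\ep)N)$, and run the protocol with $V=4^{-\ep}V'$. Then $V\preceq D_-$, $\Phi(V)\preceq16^{-\ep}I$ and $V\in\mV(D_+,(b-\ep)N+g)$.

We first bound the cost under $\theta_h$. We have $E_h(YY^\top)\preceq\{1+o(1)\}D_++\mu\mu^\top$, where $\mu=\mu(\theta_h)$ satisfies $\mu^\top D_+^{-1}\mu\le\|m_h\|^2=O(1)$. Also $\Gamma^{1/2}(I+G)^{-1}\Gamma^{1/2}\preceq D_+^{-1}$. The second term of \eqref{kl} is therefore at most $o(N)$. By \eqref{m1} and Step 3 of Appendix A.3, the second round costs $O(K)$. By (C2) and (C3), the total cost is at most $(b-\ep)N+o(N)$, which is below $bN$ for large $N$.

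Next put $H=\sum_kH_k=I-\cov_0(\zeta,S)$ and $\Sigma_T=\cov_0(T)$. By \eqref{zeta}, $\|H-I\|\le4^{-\ep}$, so $H$ has a bounded inverse. Moreover $\Sigma_T\succeq HH^\top\succ0$. Expanding $(H-\Sigma_T)^\top\Sigma_T^{-1}(H-\Sigma_T)\succeq0$ gives
\[
H^\top\Sigma_T^{-1}H\succeq H+H^\top-\Sigma_T=I-\cov_0(\zeta)\succeq I-\Phi(V').
\]
As a polynomial in $z$, the variable $\zeta_j$ has Hessian norm $\|\wt V^{1/2}A_j^\circ\wt V^{1/2}\|$. By \eqref{mono} and \eqref{below}, this is at most $2\|\partial_j\Lambda(0)\|\to0$. So \eqref{m2} applies to every linear combination of the coordinates of $T$, and gives $E_hT=Hh+o(1)$ and $\cov_h(T)=\Sigma_T+o(1)$. The risk of \eqref{est} is thus at most
\[
\tr(CH^{-1}\Sigma_TH^{-\top})+\delta\|H^{-1}\|^2+o(1)\le\cR((b-2\ep)N)+\ep+\frac{\delta}{(1-4^{-\ep})^2}+o(1).
\]
Let $N\to\infty$, then $\delta\to0$, then $\ep\to0$, and use Step 2.\qed

\subsection*{Appendix B.2: Proofs of Propositions \ref{p1} and \ref{p2}}

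{\sc 1. Proposition \ref{p1}.} Write a competitor as $V'=V^{1/2}e^HV^{1/2}$, with $H$ symmetric and block-diagonal. The constraints give $\tr H\ge0$ and $H\preceq e^H-I\preceq V^{-1}-I$. Put $\wt A=V^{1/2}A_1^\circ V^{1/2}$. In an eigenbasis of $H$, with eigenvalues $\eta_a$,
\[
\Phi(V')=\frac12\sum_{a,a'}\wt A_{aa'}^2e^{\eta_a+\eta_{a'}}\ge\Phi(V)+\tr(H\wt A^2).
\]
The $k$th diagonal block of $\wt A^2$ is $V_k^{1/2}M_kV_k^{1/2}=\lambda I-\Delta_k$, where $\Delta_k=(\lambda I-M_k)_+$. Since $\Delta_k(V_k^{-1}-I)=0$,
\[
\tr(H\wt A^2)\ge\lambda\tr H-\sum_k\tr\{\Delta_k(V_k^{-1}-I)\}\ge0 .
\]

{\sc 2. Proposition \ref{p2}.} Use the notation of Appendix A.2 with $D=D_-$, and condition on $(Z,\omega)$. The pairs consisting of $\xi_k$ and the message of worker $k$ are then independent. Put $\wh\xi=E(\xi\mid\mF)$ and $V=E(V^*\mid Z,\omega)$. The block $\wh\xi_k$ depends only on the $k$th message, has mean zero, and has covariance $D_k-V_k$. The rate constraint follows from \eqref{det} and the concavity of $\log\det$.

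The residual $v^\top S-E(v^\top S\mid\mF)$ is a sum of functions of single pairs and of the terms
\[
\xi_k^\top(A_v)_{kl}\xi_l-\wh\xi_k^\top(A_v)_{kl}\wh\xi_l,\qquad k<l .
\]
Each of these terms has mean zero given any single pair. They are therefore uncorrelated with each other and with the single-pair functions. In each term, the second product is the conditional expectation of the first given $\mF$. Hence their variances sum to $v^\top\{\Phi(D)-\Phi(D-V)\}v$. Averaging over $(Z,\omega)$ and using \eqref{info} completes the proof.\qed

\subsection*{Appendix B.3: Proof of Theorem \ref{t4}}

Assume $\mI=I$ for one copy, and take $D_\pm=\alpha_\pm I$. The overhead in \eqref{cost} is $o(m)$ when $B=O(m)$ and $\delta$ is fixed.

{\sc 1. Upper bound.} Take subspaces attaining $r$. Replacing $\mathcal U$ by $\bigoplus_kP_k\mathcal U$, and likewise $\mathcal U'$, preserves \eqref{nc} and does not increase the codimensions. The family $\{P_kA_jP_l\}$ is closed under transposition, so $(\mathcal U\cap\mathcal U',\,\mathcal U+\mathcal U')$ also satisfies \eqref{nc}, with the same total codimension. We may thus assume that $\mathcal U\subset\mathcal U'$ and that both decompose over workers.

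For $t\in(0,1)$, let $V/\alpha_+$ equal $1$ on $\mathcal U$, $t$ on $\mathcal U'\cap\mathcal U^\perp$, and $t^2$ on $\mathcal U'^\perp$. Then $V$ is block-diagonal and $\det(V/\alpha_+)=t^r$. By \eqref{nc}, $\tr\Phi(V)\le c_1t^2$ for a constant $c_1>0$. Choose $c_1t^2=\delta=\ep/2$, and use $V$ for every copy in Theorem \ref{t2}. The cost per copy tends to at most $\frac r2\log_2(1/t)=\frac r4\log_2(1/\ep)+O(1)$.

{\sc 2. Reduction to one copy.} Suppose a protocol of cost $B$ has $\mI(\Pi)\succeq(1-\ep)mI$. Theorem \ref{t1} gives $V\in\mV(\alpha_-I_{mN},B)$ with $\Phi(V)\preceq\ep mI$ in the $m$-copy model. Let $O_s$ change the sign of copy $s$. Conjugation by $O_s$ preserves $\Phi$ and the feasible set. By the proof of Lemma \ref{conv}, replacing $V$ by $V\#(O_sVO_s)$ keeps it feasible and does not increase $\Phi$. The new matrix commutes with $O_s$, and with every $O_{s'}$ that commuted with $V$.

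After $m$ such replacements, $V$ is a direct sum over copies, and $\Phi(V)$ is the sum of the single-copy values. Averaging over copies with Lemma \ref{conv} gives a single-copy matrix $\bar V\in\mV(\alpha_-I_N,B/m)$ with $\Phi(\bar V)\preceq\ep I$.

{\sc 3. Lower bound.} We may assume $r\ge1$, and we note that $r\le N$. By the definition of $r$ and compactness, there is $c_2>0$ such that
\[
\sum_j\sum_{k\ne l}\|QP_kA_jP_lQ'\|_F^2\ge c_2
\]
for all orthogonal projections $Q,Q'$ whose coranks sum to $r-1$. Let $v_1\le\dots\le v_N\le1$ be the eigenvalues of $\bar V/\alpha_-$, and let $Q_i$ project onto eigenvectors $i,\dots,N$. Then $\bar V\succeq\alpha_-v_iQ_i$. Using $Q_i$ and $Q_{r+1-i}$, we get for $1\le i\le r$
\[
p\ep\ge\tr\Phi(\bar V)=\frac12\sum_j\sum_{k\ne l}\|\bar V^{1/2}P_kA_jP_l\bar V^{1/2}\|_F^2\ge\frac{c_2\alpha_-^2}2\,v_iv_{r+1-i}.
\]
Take the geometric mean over $i$, and use $v_1\cdots v_r\ge\det(\bar V/\alpha_-)\ge4^{-B/m}$. This gives $p\ep\ge\frac12c_2\alpha_-^2\,16^{-B/(mr)}$, which is the required bound.\qed

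\subsection*{Appendix B.4: Proof of Proposition \ref{p3} and the Examples}

Put $G=W(I-\rho_0W)^{-1}$. Then $\|G\|=O(1)$, $\|G\|_F\asymp\|W\|_F$, and $\Sigma$ has a bounded condition number. In particular, $\kappa=O(1)$.

{\sc 1. The bound on $g$.} Write $\Sigma/\sigma_0^2=I+F_+$ and $\sigma_0^2\Sigma^{-1}=I+F_-$, where
\[
F_+=\rho_0(G+G^\top)+\rho_0^2GG^\top,\qquad F_-=-\rho_0(W+W^\top)+\rho_0^2W^\top W .
\]
Let $\|F\|_{(n)}$ be the sum of the $n$ largest singular values. This is a unitarily invariant norm, so $\|F_\pm\|_{(n)}=O(|\rho_0|n\bar s)$.

For a symmetric $F$ with $n$th largest singular value $s$, put $R=(|F|-sI)_+$ and $\wh F=sI+K\sum_kP_kRP_k$. The Cauchy--Schwarz inequality gives $R\preceq K\sum_kP_kRP_k$. Hence $F\preceq\wh F$. Also $\wh F\succeq0$, and
\[
\tr\wh F=Ns+K(\|F\|_{(n)}-ns)\le K\|F\|_{(n)}.
\]
Take $D_+=\sigma_0^2(I+\wh F_+)$ and $D_-=\sigma_0^2(I+\wh F_-)^{-1}$. Then $2g\ln2\le\tr\wh F_++\tr\wh F_-=O(|\rho_0|\bar sN)$. Under the additional assumptions, (C2) and (C3) follow.

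{\sc 2. Condition (C1).} Put $\tau=\tr(G)/N$ and $G_0=G+G^\top-2\tau I$. We first show that $\|G_0\|_F$ is at least of order $\|W\|_F$. If $\rho_0\ge0$, then $G\ge W\ge0$ entrywise and $W$ has zero diagonal, which proves the claim. If $\rho_0<0$, use
\[
(I-\rho_0W)^\top G_0(I-\rho_0W)=(1+2\tau\rho_0)(W+W^\top)-2\rho_0(1+\tau\rho_0)W^\top W-2\tau I .
\]
Here $\tau\rho_0=O(|\rho_0|\bar s)\to0$. The off-diagonal entries on the right therefore eventually dominate those of $(W+W^\top)/2$, and the claim follows again.

Take $x=\varepsilon$ under $\theta_0$. Put $t=\rho-\rho_0$, $u=\sigma/\sigma_0-1$ and $v=\{tGX\beta_0+X(\beta-\beta_0)\}/\sigma_0$. These are linear in $h$, and
\[
\Lambda(h)=(1+u)^{-2}(I-tG)^\top(I-tG),\qquad\nu(h)=(1+u)^{-2}(I-tG)^\top v .
\]
The normalization of $h$ reads $\|h\|^2=\|v\|^2+\frac12\|t(G+G^\top)+2uI\|_F^2$. The traceless part of the last matrix is $tG_0$. Hence $\|v\|$, $|t|\,\|G\|_F$ and $|u|\sqrt N$ are all $O(\|h\|)$.

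Differentiating the display shows that $\|\partial_j\Lambda(0)\|$ is $O(\|G\|_F^{-1}+N^{-1/2})=o(1)$. The same bound holds, uniformly for bounded $h$, for the second derivatives of $\Lambda$ in Frobenius norm and of $\nu$ in Euclidean norm. Since $t,u\to0$, the points $\theta_h$ eventually lie in $\Theta$. This proves (C1).

{\sc 3. Example 1.} Since $d<K$, we have $\|W\|_F^2=N/d\to\infty$, so Proposition \ref{p3} applies. The partition gives $W^\circ=W$ and $(W^2)_{kk}=I/d$. Proposition \ref{p1}, applied to the matrix $2W$, shows that a multiple of $I$ is optimal. Thus
\[
\tfrac12\|V^{1/2}(2W)V^{1/2}\|_F^2\ge2\|W\|_F^2\,16^{-B/N}\quad\text{for all }V\in\mV(I,B).
\]
Here $A_1=2W-2\rho_0W^2$ and $\mI=2\|G\|_F^2$. Since $\|W^2\|_F^2\le1+s_2^2\|W\|_F^2$, we have $\|\rho_0W^2\|_F=o(\|W\|_F)$ and $\mI\sim2\|W\|_F^2$. Also $\mV(D_-,bN)\subset\mV(I,bN+g)$. Therefore $\Phi(V)/\mI\ge16^{-b}-o(1)$ on $\mV(D_-,bN)$. Theorem \ref{t3} supplies the matching bound on $\cR$.

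{\sc 4. Example 2.} Here $\Sigma=I$ and $\mI=\Phi(I)$. The only nonzero blocks of $A_1$ are $(A_1)_{1l}=(A_1)_{l1}=aI_n$ for $l\ge2$, with $a>0$. Take $V_1=4^{-t}I$ and $V_l=I$ for $l\ge2$. Then $M_1=(K-1)a^2I$ and $M_l=4^{-t}a^2I$, so Proposition \ref{p1} applies with $\lambda=4^{-t}(K-1)a^2$. This gives $\Phi(V)/\mI=4^{-t}$, and Theorems \ref{t1} and \ref{t2} yield the first claim.

For one round, put $n'=n(K-1)$. Proposition \ref{p2}, the arithmetic--geometric mean inequality and Jensen's inequality give
\[
\frac{\mI(\Pi)}{\mI}\le\frac1{n'}E\sum_{l\ge2}\tr\{(I-V_1)(I-V_l)\}\le1-\frac1{n'}E\sum_{l\ge2}\tr V_l\le1-E(\det V)^{1/n'}\le1-4^{-t/(K-1)} .
\]
\qed

\end{document}
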